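\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\diamond$}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\title{Jealousy-freeness and Pareto-optimality in Fair Division:\\ One Bad Is Enough for Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible items among agents with additive utilities, where each item is a pure good (i.e.\ everyone strictly likes it) or a bad (i.e.\ nobody likes it). Every such problem has an allocation that is \emph{jealousy-free up to one item} (JF1) and \emph{Pareto-optimal} (PO). Without bads, it is known that such an allocation can be found in pseudo-polynomial time, and in polynomial time for a fixed number of agents. We ask how many bads these guarantees tolerate, and show that one bad is too many. With a single bad, finding a JF1 and PO allocation is $\NP$-hard for three agents, and JF1 can be incompatible with fractional Pareto-optimality. Even if everyone dislikes this bad equally, the task is $\NP$-hard for four agents and strongly $\NP$-hard for an unbounded number of agents. Two agents remain easy with any number of bads. Lastly, we prove strong $\NP$-hardness for problems with only bads and an unbounded number of agents, which answers a question of Freeman, Sikdar, Vaish and Xia.
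\end{abstract}

\section{Introduction}

Suppose that several heirs divide the contents of a house. Each heir would be glad to have any of the objects, although they disagree on how much each is worth. They want to end up about equally happy, and they do not want to waste value. Suppose now that the estate also carries one duty, such as looking after the family grave, and that one heir has to accept it. This looks like a small change. There are only as many ways to assign the duty as there are heirs, so we might expect to try each of them and divide the objects as before.

Aleksandrov \cite{aleksandrov2020} gave a formal account of the heirs' first wish for problems with both goods and bads. An agent is \emph{jealous} of anyone who derives more utility from their own bundle. An allocation is \emph{jealousy-free up to one item} (JF1) if each jealousy vanishes once the happier agent loses one good, or receives a copy of one bad of the jealous agent. The second wish is \emph{Pareto-optimality} (PO). Aleksandrov proved that the leximin solution meets both wishes whenever each item is a pure good or a bad.

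The leximin solution is $\NP$-hard to compute. However, it gives much more than JF1 and PO require, and each of these two properties is easy to achieve alone with additive utilities. Indeed, leximin can be avoided when there are no bads. In this case, market-based algorithms find JF1 and PO allocations in pseudo-polynomial time \cite{freeman2019,garg2024}. They can even certify efficiency by prices, i.e.\ guarantee \emph{fractional} Pareto-optimality (fPO).

In this paper, we show that a single bad removes this shortcut. Already with three agents, the market outcome that we would search for might not exist, and finding any JF1 and PO allocation is $\NP$-hard. Trying each owner of the bad does not help, because an allocation that is efficient for one owner might be dominated by an allocation with another owner. In our constructions with one bad, the identity of its owner answers an $\NP$-complete question.

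\section{Our contributions}

Table~\ref{tab:results} lists our results next to the known ones for pure goods. All of them concern additive utilities. They address the following question which, as far as we know, has not been considered before.

\begin{quotation}
\noindent\emph{Question: How many bads can we add to a problem with pure goods before JF1 and PO allocations lose their price certificates and their fast algorithms?}
\end{quotation}

\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
{\bf items} & {\bf agents} & {\bf JF1+fPO} & {\bf finding JF1+PO} \\ \hline
pure goods & fixed & $\checkmark$ \cite{garg2024} & polynomial \cite{garg2024} \\
pure goods & unbounded & $\checkmark$ \cite{garg2024} & pseudo-polynomial \cite{freeman2019} \\ \hline
pure goods and any bads & $2$ & $\checkmark$ (Thm~\ref{thm:two}) & polynomial (Thm~\ref{thm:two}) \\ \hline
pure goods and one pure bad & $3$ & $\times$ (Prop~\ref{pro:fpo}) & $\NP$-hard (Thm~\ref{thm:three}) \\ \hline
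pure goods and one common bad & $4$ & $\times$ (Cor~\ref{cor:common}) & $\NP$-hard (Thm~\ref{thm:common}) \\
pure goods and one common bad & unbounded & $\times$ (Cor~\ref{cor:common}) & strongly $\NP$-hard (Thm~\ref{thm:common}) \\ \hline
pure bads & unbounded & $\times$ (Cor~\ref{cor:bads}) & strongly $\NP$-hard (Thm~\ref{thm:bads}) \\ \hline
\end{tabular}
\caption{$\checkmark$: always exists, $\times$: might not exist. A JF1 and PO allocation exists in every row.}
\label{tab:results}
\end{table}

We begin with fractional Pareto-optimality.
\begin{itemize}
\item With $2$ agents, pure goods and any bads, we compute a JF1 and fPO allocation in polynomial time (Theorem~\ref{thm:two}).
\item With $3$ agents, $2$ pure goods and $1$ pure bad, there might be no such allocation (Proposition~\ref{pro:fpo}).
\end{itemize}

Our main results concern the task of finding a JF1 and PO allocation.
\begin{itemize}
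\item With pure goods and one pure bad, the task is $\NP$-hard for $3$ agents (Theorem~\ref{thm:three}). Unless $\mathsf{P}=\NP$, neither the number of agents nor the number of bads can be lowered.
\item Suppose also that the bad is \emph{common}, i.e.\ all agents have the same utility for it. The task is then $\NP$-hard for $4$ agents and strongly $\NP$-hard for an unbounded number of agents (Theorem~\ref{thm:common}). This result covers the usual notion of equitability up to one item as well.
\item With only pure bads and an unbounded number of agents, the task is strongly $\NP$-hard. It remains so if jealousy-freeness is required only up to any fixed number of items (Theorem~\ref{thm:bads}).
\end{itemize}

\section{Related work}

Relaxations of jealousy-freeness go back to Gourv\`es et al.\ \cite{gourves2014}. For goods, JF1 is known as equitability up to one item (EQ1). Freeman et al.\ \cite{freeman2019} computed EQ1 and PO allocations of pure goods in pseudo-polynomial time. Garg and Murhekar \cite{garg2024} strengthened PO to fPO in this result. They also computed EQ1 and PO allocations of pure goods in polynomial time for each fixed number of agents. We show that none of these guarantees survives one common bad, assuming $\mathsf{P}\neq\NP$ for the running times.

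For bads, there are two relaxations \cite{freeman2020}. EQ1 deletes a bad from the jealous agent's bundle, whereas DEQ1 copies it into the other agent's bundle. JF1 coincides with DEQ1 on pure bads. Freeman et al.\ \cite{freeman2020} gave a pseudo-polynomial algorithm for EQ1 and PO. They left open the complexity of computing DEQ1 and PO allocations, and likewise for the stronger property DEQX. Theorem~\ref{thm:bads} shows that both tasks are strongly $\NP$-hard.

The earlier hardness results for these combinations are about deciding \emph{whether} a suitable allocation exists. For example, this is hard for EQ1 and PO when goods may have zero utilities \cite{freeman2019}, and Hosseini and Sethia \cite{hosseini2025} proved such a result for normalised mixtures of goods and bads. These results do not apply to our domain, where the answer is always yes. We nevertheless borrow two devices from this line of work. An agent who holds two large goods imposes a lower bound on everyone's utility \cite{freeman2019}, and Pareto-improving exchanges can force the owners of items \cite{freeman2020}.

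Envy-freeness up to one item (EF1) behaves differently. EF1 and fPO allocations of goods always exist \cite{barman2018}. For bads, Shah \cite{shah} recently showed that computing them is $\mathsf{PPAD}$-complete. As fPO can be verified in polynomial time, finding an EF1 and PO allocation is not $\NP$-hard in either case unless $\NP=\coNP$ \cite{megiddo1991}.

\section{Formal preliminaries}

We next fix the model, the properties of allocations and the computational task.

\subsection{Model}

A \emph{problem} has a set $[n]$ of agents and a set $[m]$ of indivisible items. Agent $a$ has a rational utility $u_a(o)$ for item $o$, and utility $u_a(S)=\sum_{o\in S}u_a(o)$ for bundle $S$. Statements about pseudo-polynomial time refer to integer utilities.

Item $o$ is a \emph{pure good} if $u_a(o)>0$ for each $a$. It is a \emph{bad} if $u_a(o)\leq 0$ for each $a$, and a \emph{pure bad} if all these inequalities are strict. A pure bad is \emph{common} if $u_a(o)$ does not depend on $a$. Every item in this paper is a pure good or a bad, so we often write ``good'' for ``pure good''.

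An \emph{allocation} $A=(A_1,\ldots,A_n)$ partitions the items into possibly empty bundles. When $A$ is clear from the context, we write $v_a=u_a(A_a)$. A \emph{fractional allocation} divides each item into non-negative shares that sum to one, and utilities extend to shares linearly.

\subsection{Axiomatic properties}

\begin{definition}[JF$\ell$]
Let $\ell\geq 1$. An allocation $A$ is \emph{jealousy-free up to $\ell$ items} if, for all $a,b\in[n]$, there are $X\subseteq\{o\in A_a\mid u_a(o)<0\}$ and $Y\subseteq\{o\in A_b\mid u_b(o)>0\}$ such that $|X|+|Y|\leq\ell$ and $u_a(A_a)\geq u_b((A_b\cup X)\setminus Y)$.
\end{definition}

For $\ell=1$, this is the property JF1 from \cite{aleksandrov2020}. We mostly use it in the following form.

\begin{remark}\label{rem:gap}
Let $A$ be JF1, $a,b\in[n]$ and $d\geq 0$. If $|u_b(o)|\leq d$ holds for each good $o\in A_b$ and each bad $o\in A_a$, then $v_a\geq v_b-d$.
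\end{remark}

The property EQ1 treats goods in the same way as JF1. For a bad $o\in A_a$, it tests $u_a(A_a\setminus\{o\})\geq u_b(A_b)$ in place of $u_a(A_a)\geq u_b(A_b\cup\{o\})$. Thus, JF1 and EQ1 coincide when all bads are common.

\begin{definition}[PO and fPO]
An allocation is \emph{Pareto-optimal} if no allocation gives each agent at least as much utility and some agent strictly more. It is \emph{fractionally Pareto-optimal} if no fractional allocation does so.
\end{definition}

A \emph{leximin} allocation lexicographically maximizes the vector of utilities, sorted in non-decreasing order. The next fact follows from Corollary~1 in \cite{aleksandrov2020}.

\begin{remark}\label{rem:leximin}
With pure goods and bads, each leximin allocation is JF1 and PO.
\end{remark}

Indeed, PO is immediate. If $v_a<v_b$, then $A_b$ contains a good or $A_a$ contains an item that $a$ strictly dislikes. If JF1 failed for this pair, passing that item to the other agent of the pair would leave both strictly above $v_a$. This would improve the sorted vector.

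\subsection{Computational task}

We study the following search problem. By Remark~\ref{rem:leximin}, it always has a solution.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
{\sc FindJF1andPO}\\
\emph{Data}: a problem with additive utilities for pure goods and bads\\
\emph{Result}: an allocation that is JF1 and PO
\end{minipage}}
\end{center}

All our reductions start from the next decision problem.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
{\sc EqualSums}\\
\emph{Data}: positive integers $k,\theta,s_1,\ldots,s_r$ with $2\leq k\leq r$ and $\sum_j s_j=k\theta$\\
\emph{Result}: is there a \emph{balanced partition}, i.e.\ a partition of $s_1,\ldots,s_r$ into $k$ parts of sum $\theta$?
\end{minipage}}
\end{center}

It is $\NP$-complete for $k=2$, where it is {\sc Partition}. It is strongly $\NP$-complete in general because it contains {\sc 3-Partition} \cite{garey1979}. Each reduction builds one problem such that \emph{every} JF1 and PO allocation reveals the answer. Hence, our hardness results also apply to any stronger requirement, such as JFX and PO from \cite{aleksandrov2020}.

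\section{JF1 and fPO}

An allocation is fPO exactly when it maximizes a sum of the agents' utilities with positive weights. Market-based algorithms maintain such weights, so they can only reach fPO allocations. We therefore first ask whether JF1 is compatible with fPO.

\subsection{The case of $2$ agents}

For two agents, we order the items as in the adjusted winner rule \cite{brams1996}, which Aziz et al.\ \cite{aziz2019} adapted to EF1 for goods and bads. We assign the one critical item by the greedy rule from \cite{aleksandrov2020}.

\begin{algorithm}[h]
\caption{JF1 and fPO for two agents}\label{alg:two}
\begin{algorithmic}[1]
\State give each bad that is not pure to an agent with zero utility for it; stop if no item remains
\State sort the remaining items $o_1,\ldots,o_p$ by non-increasing ratio $u_1(o)/u_2(o)$
\State let $A^t$ give agent 1 the goods among $o_1,\ldots,o_t$ and the bads among $o_{t+1},\ldots,o_p$, and give agent 2 the rest of these $p$ items
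\State $t\gets$ the least index in $\{0,\ldots,p\}$ with $u_1(A^t_1)\geq u_2(A^t_2)$
\State $B\gets A^t$ without item $o_t$
\If{$o_t$ is a good}
\State give $o_t$ to an agent $a$ who minimizes $u_a(B_a)$
\Else
\State give $o_t$ to an agent $a$ who maximizes $u_a(B_a\cup\{o_t\})$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
With $2$ agents and additive utilities for pure goods and bads, Algorithm~\ref{alg:two} returns a JF1 and fPO allocation in $O(m\log m)$ arithmetic operations.
\end{theorem}

\begin{proof}
If the algorithm stops in line 1, both agents have their maximum utility $0$. Otherwise, all ratios are positive. For any $t$, pick $w>0$ that is at most the ratios of $o_1,\ldots,o_t$ and at least the remaining ratios. Then $A^t$ maximizes $u_1+wu_2$ item by item, so it is fPO.

Agent 1 is jealous in $A^0$ and not jealous in $A^p$. Thus, line 4 finds some $t\geq 1$, and the output is $A^{t-1}$ or $A^t$. Agent 2 is not jealous in the former and agent 1 is not jealous in the latter. Let $a$ receive $o_t$ and let $b$ be the other agent.

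\emph{Case 1}: Let $o_t$ be a good. Agent 2 holds it in $A^{t-1}$ and agent 1 holds it in $A^t$, so $a$ is not jealous. Also, $u_b(B_b)\geq u_a(B_a)$ by line 7. Hence, removing $o_t$ ends any jealousy of $b$.

\emph{Case 2}: Let $o_t$ be a bad. Now $b$ is not jealous. Also, $u_a(B_a\cup\{o_t\})\geq u_b(B_b\cup\{o_t\})$ by line 9. Hence, copying $o_t$ ends any jealousy of $a$.

Consecutive allocations $A^t$ differ in one item, so sorting dominates the running time.
\end{proof}

\subsection{The case of $3$ agents}

One more agent is enough to break this guarantee.

\begin{proposition}\label{pro:fpo}
There is a problem with $3$ agents and additive utilities for $2$ pure goods and $1$ pure bad, in which no JF1 allocation is fPO.
\end{proposition}

\begin{proof}
Take the following utilities, and let $A$ be JF1.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $x$ & $y$ & $z$ \\ \hline
agent 1 & $1$ & $1$ & $-3$ \\
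agent 2 & $1$ & $1$ & $-3$ \\
agent 3 & $5$ & $5$ & $-14$ \\ \hline
\end{tabular}
\end{center}
If $z\in A_3$, then $v_3\leq -4<v_1-3$, contrary to Remark~\ref{rem:gap}. By symmetry, let $z\in A_1$. If $A_1=\{z\}$, then $-3=v_1\geq v_2-3$ forces $A_2=\emptyset$. Agent 3 then holds both goods, and agent 2 stays jealous after either is removed. Hence, agent 1 holds $z$ and some good.

Move this good and one third of $z$ to agent 3. The utility of agent 1 is unchanged, while agent 3 gains $5-14/3>0$. Thus, $A$ is not fPO.
\end{proof}

The improvement in this proof needs only a part of the bad. Taking all of it would pay off for agent 3 only with enough goods in return. We next tie the availability of these goods to a balanced partition.

\section{JF1 and PO with one bad}

In the next construction, agent 3 can afford the bad only together with at least half of the total of the numbers. If agent 3 takes more than half, agent 1 becomes poor and JF1 holds back agent 2 as well. It is then better for everyone that agent 2 takes the bad. In turn, an exact split dominates each JF1 and PO candidate in which agent 2 takes the bad.

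\begin{theorem}\label{thm:three}
With $3$ agents and additive utilities for pure goods and one pure bad, {\sc FindJF1andPO} is $\NP$-hard.
\end{theorem}

\begin{proof}
Take an instance of {\sc EqualSums} with $k=2$. After scaling, we assume that $\theta$ and all $s_j$ are multiples of $4$. Let $L$ be the least integer with $2^L>2\theta$, and put
\[
\delta=\theta+2,\qquad \Lambda=\theta+4\delta=5\theta+8,\qquad W=10\Lambda\sum_{i=0}^{L}2^i .
\]
The goods are \emph{numbers} $x_1,\ldots,x_r$, four \emph{prizes}, two \emph{reserves} and ten \emph{tokens} of each rank $i\in\{0,\ldots,L\}$. Let $q$ count the goods and let $\epsilon=3^{-L}/(q+1)$. The only bad is $z$. The utilities are below.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
 & $x_j$ & prize & reserve & token of rank $i$ & $z$ \\ \hline
agent 1 & $s_j$ & $\delta$ & $\epsilon$ & $3^i\epsilon$ & $-2\delta$ \\
agent 2 & $3^L\epsilon$ & $\Lambda$ & $\Lambda$ & $3^i\epsilon$ & $-(2\Lambda-1)$ \\
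agent 3 & $\Lambda s_j$ & $\epsilon$ & $\epsilon$ & $2^i\Lambda$ & $-W-(\theta-1)\Lambda$ \\ \hline
\end{tabular}
\end{center}
The construction has polynomial size because $L=O(\log\theta)$. The entries that involve $\epsilon$ contribute less than $1$ to any bundle. Agent 3 values the set of all tokens at $W$. Also, $|u_1(o)|\leq 2\delta$ for each item $o$. Let $A$ be any JF1 and PO allocation.

\emph{Claim: if $z\notin A_3$, then $A_3$ contains only tokens of rank $0$.} One of agents 1 and 2 holds no bad, and this agent has utility below $7\Lambda$. Each token is worth at least $\Lambda$ to agent 3. By JF1, agent 3 thus holds at most seven tokens. Hence, for each rank, one of agents 1 and 2 holds two tokens of that rank. Any good in $A_3$ other than a token of rank $0$ would now permit a Pareto-improving exchange.
\begin{itemize}
\item Agent 3 can trade a prize or a reserve for one token of rank $0$. Agent 3 gains, and the partner does not lose because every good is worth at least $\epsilon$.
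\item Agent 3 can trade a number $x_j$ for one token of rank $L$. Agent 3 gains because $2^L>s_j$, and the partner values $x_j$ at $3^L\epsilon$ or more.
\item Agent 3 can trade a token of rank $i\geq 1$ for two tokens of rank $i-1$. Agent 3 is indifferent, and the partner gains $3^{i-1}\epsilon$.
\end{itemize}
This proves the claim. We next consider the three possible owners of $z$.

\emph{Case 1}: Let $z\in A_1$. Suppose that agent 1 holds two prizes. Passing them to agent 2 together with $z$ leaves agent 1 indifferent and gives agent 2 a gain of $1$, contrary to PO. Hence, agent 1 holds at most one prize, and $v_1<2\theta+\delta-2\delta+1<\Lambda$. By the claim, agent 2 holds the other prizes, so $v_2\geq 3\Lambda$. However, Remark~\ref{rem:gap} gives $v_1\geq v_2-(2\Lambda-1)>\Lambda$. This case is therefore impossible.

\emph{Case 2}: Let $z\in A_2$. We show that there is no balanced partition. If agent 1 held all four prizes, then $v_1\geq 4\delta$ and $v_2<2\Lambda-(2\Lambda-1)+1=2$. This would contradict $v_2\geq v_1-2\delta$ from Remark~\ref{rem:gap}. Consequently,
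\[
v_1<2\theta+3\delta+1=\Lambda-1 .
\]
Agent 1 holds no bad, and agents 2 and 3 value each of their own goods at most at $\Lambda$. For agent 3, this follows from the claim. Remark~\ref{rem:gap} thus gives $v_2<2\Lambda$ and $v_3<2\Lambda$. By the claim, $v_3$ is a multiple of $\Lambda$, so $v_3\leq\Lambda$.

Suppose that there is a balanced partition. Give agent 1 one part and the four prizes. Give agent 2 both reserves. Give agent 3 the other part, all tokens and $z$. The utilities are $(\Lambda,2\Lambda,\Lambda)$. This Pareto-improves $A$, a contradiction.

\emph{Case 3}: Let $z\in A_3$. We show that $\sigma=\sum_{x_j\in A_3}s_j$ equals $\theta$. We have
\[
v_3<W+\Lambda\sigma+1-W-(\theta-1)\Lambda=(\sigma-\theta+1)\Lambda+1 .
\]
By Remark~\ref{rem:gap}, $v_3\geq v_1-2\delta\geq-2\delta>-\Lambda$. This rules out $\sigma\leq\theta-4$.

Suppose that $\sigma\geq\theta+4$. Then $v_1<(\theta-4)+4\delta+1=\Lambda-3$. As agent 1 holds no bad, Remark~\ref{rem:gap} gives $v_2\leq v_1+\Lambda<2\Lambda$. Thus, agent 2 holds at most one good of utility $\Lambda$, and so $v_2<\Lambda+1$. Also, $v_3<(\theta+1)\Lambda+1<W$. Now give agent 1 all numbers and three prizes. Give agent 2 one prize, both reserves and $z$. Give agent 3 all tokens. The utilities are $(\Lambda-2,\Lambda+1,W)$, which Pareto-improves $A$. As $\sigma$ and $\theta$ are multiples of $4$, we conclude that $\sigma=\theta$.

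It follows that a balanced partition exists if and only if $z\in A_3$.
\end{proof}

This result is tight in two respects. With one agent fewer, the task is polynomial by Theorem~\ref{thm:two}. With one bad fewer, it is polynomial by \cite{garg2024}.

After Proposition~\ref{pro:fpo}, we might have hoped to replace fPO by some other checkable guarantee of efficiency. A standard argument \cite{megiddo1991} now rules this out.

\begin{corollary}
Let $Q$ be a property of allocations that implies PO and whose recognition is in $\NP$. Unless $\NP=\coNP$, some problem with $3$ agents and additive utilities for pure goods and one pure bad has no JF1 allocation with property $Q$.
\end{corollary}

\begin{proof}
Suppose otherwise. An instance of {\sc Partition} then has a negative answer if and only if the above problem has a JF1 allocation with property $Q$ and $z\notin A_3$. This puts {\sc Partition} in $\coNP$.
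\end{proof}

\section{JF1 and PO with one common bad}

The agents in Theorem~\ref{thm:three} disagree widely about the bad, and their utilities are exponentially large. We next show that hardness needs neither feature once there are more agents. The bad is now common, so it does not matter whether we copy it or delete it.

\begin{theorem}\label{thm:common}
With additive utilities for pure goods and one common bad, {\sc FindJF1andPO} is $\NP$-hard for $4$ agents, and strongly $\NP$-hard if the number of agents is part of the input. The same holds with EQ1 in place of JF1.
\end{theorem}

\begin{proof}
Take an instance of {\sc EqualSums}. The agents are $k$ \emph{workers} and two \emph{twins}. The goods are numbers $x_1,\ldots,x_r$, \emph{personal goods} $y_1,\ldots,y_k$, $T=k^2+k+1$ tokens, three prizes and one \emph{voucher}. Let $q=r+k+T+4$ count the goods. After scaling, we assume that $\theta$ and all $s_j$ are multiples of $6q$. Put
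\[
\tau=(k+1)\theta,\qquad \Lambda=(k+1)\tau,\qquad g=\Lambda-2q .
\]
We note that $g>\tau>2q$. The only bad is $z$. The utilities are below.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
 & $x_j$ & $y_i$ & $y_{i'}$, $i'\neq i$ & token & prize & voucher & $z$ \\ \hline
worker $i$ & $s_j$ & $\tau-\theta$ & $1$ & $\tau$ & $1$ & $1$ & $-g$ \\
twin & $1$ & $1$ & $1$ & $1$ & $g$ & $q$ & $-g$ \\ \hline
\end{tabular}
\end{center}
Each worker strictly prefers a token to any good of another kind. For a twin, the goods other than prizes are worth less than $2q$ in total, and less than $q$ without the voucher.

Let $A$ be any JF1 and PO allocation. All entries are at most $g$ in absolute value, so Remark~\ref{rem:gap} gives
\begin{equation}\label{eq:gap}
|v_a-v_b|\leq g\quad\text{for all agents }a,b .
\end{equation}
In particular, the owner of $z$ holds some good. Otherwise, this agent would have utility $-g$ while another agent has positive utility.

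\emph{Case 1}: Let a worker $h$ hold $z$. We show that there is a balanced partition.

Suppose first that some worker $w$ holds a prize. Move this prize and $z$ to one twin, whose utility does not change. If $w\neq h$, also move one good from $h$ to $w$. Worker $w$ then loses $1$ and gains at least $1$. In either case, $h$ gains $g$ and loses at most $\tau<g$. This contradicts PO. Hence, the twins hold all three prizes, and one twin has utility at least $2g$. By \eqref{eq:gap}, each worker $i$ has $v_i\geq g$.

Let $R_i$ be the utility of worker $i$ for $A_i$ after we replace each entry $1$ by $0$ and the entry $-g$ by $-\Lambda$. Then $R_i\geq v_i-3q\geq\Lambda-5q$. Both $R_i$ and $\Lambda$ are multiples of $6q$, so $R_i\geq\Lambda$. On the other hand,
\[
\sum_{i=1}^k R_i\leq k\theta+k(\tau-\theta)+T\tau-\Lambda=k\Lambda .
\]
Equality must hold throughout. Therefore, the workers hold all numbers, each worker $i$ holds $y_i$, and $R_i=\Lambda$. Put $\sigma_i=\sum_{x_j\in A_i}s_j$. Reading $R_i=\Lambda$ modulo $\tau$ gives $\sigma_i\equiv\theta\pmod{\tau}$. As $0\leq\sigma_i\leq k\theta<\tau$, we get $\sigma_i=\theta$ for each $i$.

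\emph{Case 2}: Let a twin $a$ hold $z$, and let $b$ be the other twin. We show that there is no balanced partition.

If $b$ held at least two prizes, then $v_b\geq 2g$ and $v_a<2q<g$. If $a$ held three prizes, then $v_a\geq 2g$ and $v_b<2q<g$. Both possibilities contradict \eqref{eq:gap}. Hence, each twin has utility below $g+2q=\Lambda$, and a twin without the voucher has utility below $g+q$.

Twin $b$ holds no bad. By Remark~\ref{rem:gap}, each worker $i$ has $v_i\leq v_b+\tau<(k+2)\tau$, and so holds at most $k+1$ tokens. As $T>k(k+1)$, some twin holds a token. If a worker held a good of another kind, trading it for this token would benefit the worker and not hurt the twin. By PO, the workers hold only tokens. Thus, $v_i\leq\Lambda$ for each worker $i$.

Suppose that there is a balanced partition. Give each worker $i$ the $i$th part, the good $y_i$ and $k$ tokens. This bundle is worth $\theta+(\tau-\theta)+k\tau=\Lambda$. Give worker 1 also the remaining $k+1$ tokens and $z$, which adds $\Lambda-g>0$. Pick a twin who does not hold the voucher in $A$, and give this twin the voucher and one prize, worth $g+q$. Give the other twin two prizes, worth $2g>\Lambda$. This Pareto-improves $A$, a contradiction.

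It follows that a balanced partition exists if and only if a worker holds $z$. For $k=2$, there are $4$ agents. In general, the number of items is polynomial in $r$, and the utilities are integers bounded by a polynomial in $r$ and $\theta$. This gives strong $\NP$-hardness. Finally, JF1 and EQ1 coincide because $z$ is common.
\end{proof}

The same construction gives a counterpart of Proposition~\ref{pro:fpo}.

\begin{corollary}\label{cor:common}
There is a problem with $4$ agents and additive utilities for pure goods and one common bad, in which no JF1 (equivalently, EQ1) allocation is fPO.
\end{corollary}

\begin{proof}
Apply the construction to $k=2$ and $(s_1,s_2)=(1,3)$. There is no balanced partition, so each JF1 and PO allocation falls under Case 2. Thus, a twin $a$ holds $z$ and some good, and some twin holds a token. Move this token and a share $\tau/g$ of $z$ to a worker, who is indifferent. If the token came from the other twin, let $a$ repay that twin with a share of a good, worth exactly $1$ to both twins. Twin $a$ gains $\tau-1>0$ and nobody loses.
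\end{proof}

\section{JF$\ell$ and PO without goods}

We lastly turn to the other extreme, where all items are pure bads. Here, EQ1 and PO can be achieved in pseudo-polynomial time \cite{freeman2020}. JF1 differs because a copied bad is evaluated by the agent who receives the copy. An agent for whom all bads are cheap therefore keeps every other agent's disutility from rising much above their own.

\begin{theorem}\label{thm:bads}
Fix any $\ell\geq 1$. With additive utilities for pure bads and the number of agents as part of the input, finding a JF$\ell$ and PO allocation is strongly $\NP$-hard. This holds even if there are only two distinct utility functions.
\end{theorem}

\begin{proof}
Take an instance of {\sc EqualSums}, written in unary. Put
\[
M=4\ell+4,\qquad \gamma=kM(\theta+1),\qquad K=M\gamma,\qquad \Lambda=K\theta+K/2 .
\]
We note that $K/2=(2\ell+2)\gamma$. The agents are $k$ workers and $r+1$ \emph{helpers}. The items are numbers $x_1,\ldots,x_r$ and $(r+1)\Lambda$ tokens, with the utilities below. All these quantities are polynomially bounded.
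\begin{center}
\begin{tabular}{|c|c|c|}\hline
 & $x_j$ & token \\ \hline
worker & $-Ks_j$ & $-\gamma$ \\
helper & $-\gamma$ & $-1$ \\ \hline
\end{tabular}
\end{center}
Let $A$ be JF$\ell$ and PO. We call $c_a=-v_a$ the \emph{cost} of agent $a$.

Some helper $h$ holds no number. Each item in $A_h$ costs any agent at most $\gamma$, and each item in the problem costs $h$ at most $\gamma$. Applying JF$\ell$ in both directions gives $|c_a-c_h|\leq\ell\gamma$ for each agent $a$. Hence, any two costs differ by at most $2\ell\gamma$.

The helpers' costs sum to at most $(r+1)\Lambda+r\gamma$. Thus, some helper has cost below $\Lambda+\gamma$, and so
\begin{equation}\label{eq:up}
c_a<\Lambda+(2\ell+1)\gamma<K(\theta+1)\quad\text{for each agent }a .
\end{equation}
Each worker therefore holds fewer than $M(\theta+1)$ tokens, and the workers together hold fewer than $\gamma$ tokens. The helpers hold the remaining tokens. Thus, some helper has cost above $\Lambda-\gamma$, and so
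\begin{equation}\label{eq:low}
c_a>\Lambda-(2\ell+1)\gamma>K\theta\quad\text{for each agent }a .
\end{equation}

\emph{Case 1}: Let the workers hold all numbers. By \eqref{eq:up}, the numbers of each worker sum to at most $\theta$. Their total is $k\theta$, so they form a balanced partition.

\emph{Case 2}: Let a helper $h'$ hold a number. Suppose that there is a balanced partition. Reassign all numbers to the workers according to it, and move the workers' tokens to $h'$. Each worker now has cost $K\theta$, which is a strict gain by \eqref{eq:low}. Helper $h'$ sheds a cost of at least $\gamma$ and receives fewer than $\gamma$ tokens. No other helper receives anything. This contradicts PO.

It follows that a balanced partition exists if and only if the workers hold all numbers.
\end{proof}

For $\ell=1$, this answers the question in \cite{freeman2020} about DEQ1 and PO. On pure bads, DEQX implies DEQ1, so it answers their question about DEQX and PO too. Again, there is an unconditional consequence for fPO.

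\begin{corollary}\label{cor:bads}
For each $\ell\geq 1$, there is a problem with $5$ agents and additive utilities for pure bads, in which no JF$\ell$ allocation is fPO.
\end{corollary}

\begin{proof}
Apply the construction to $k=2$ and $(s_1,s_2)=(1,3)$. In each JF$\ell$ and PO allocation, some helper holds a number $x_j$. By \eqref{eq:up} and \eqref{eq:low}, no worker's cost is a multiple of $K$, so each worker holds a token. Let a worker trade one token for a share $1/(Ms_j)$ of $x_j$. The worker is indifferent. The helper gains $k(\theta+1)/s_j-1>0$.
\end{proof}

\section{Discussion}

Our hardness results for three and four agents cannot be made strong unless $\mathsf{P}=\NP$. Suppose that the utilities are integers of absolute value at most $V$. The standard dynamic program adds the items one by one and keeps one allocation for each attainable utility vector. There are at most $(2mV+1)^n$ such vectors. For fixed $n$, we thus find a leximin allocation in pseudo-polynomial time, and Remark~\ref{rem:leximin} applies.

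Theorem~\ref{thm:common} is also sharp in the number of items that may be copied or removed. With pure goods and one common bad, first compute an EQ1 and fPO allocation of the goods by the algorithm in \cite{garg2024}. Next, use linear programming to find positive weights for which it maximizes the weighted sum of utilities. Finally, give the bad to an agent of minimum weight. The result still maximizes this sum, so it is fPO. Removing one good and copying the bad ends any jealousy of its owner, and no other agent becomes more jealous. Hence, JF2 and fPO can be achieved in pseudo-polynomial time in the very problems where JF1 and PO is strongly $\NP$-hard.

Normalisation does not help if we allow one extra bad that is not pure. Let $c=\min_a u_a([m])$ and add an item $e$ with $u_a(e)=c-u_a([m])\leq 0$. All agents now have the same total utility. Each PO allocation gives $e$ to an agent with zero utility for it, so $e$ can be neither copied nor removed under JF$\ell$. Deleting $e$ from such an allocation preserves JF$\ell$, PO and fPO. Our hardness and impossibility results for jealousy-freeness therefore carry over to these normalised problems.

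\section{Conclusions}

We asked how many bads the known guarantees for JF1 and PO allocations of pure goods can tolerate under additive utilities. For two agents, any number of bads is harmless. For three agents, one bad can exclude fPO and makes the search $\NP$-hard. For an unbounded number of agents, one common bad makes it strongly $\NP$-hard, and the same is true in problems with only pure bads. In each of these cases, the allocation that we search for is guaranteed to exist.

Our reductions leave two cases open. Is {\sc FindJF1andPO} polynomial for three agents when the only bad is common? Is it polynomial for a fixed number of agents when all items are pure bads? It would also be interesting to know how closely PO can be approximated in polynomial time while keeping JF1 exactly.

\end{document}
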